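\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}

\title[Stability of the $k$-plane transform under a second moment bound]{Wasserstein Stability of the $k$-Plane Transform under a Second Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$k$-plane transform, stability estimates, Wasserstein distance, max-sliced Wasserstein distance, Zolotarev distance}

\begin{document}

\begin{abstract}
Terzioglu and Murray bounded the $2$-Wasserstein distance on $\R^d$ by a power of the max-sliced distance between $k$-plane transforms, assuming a bound on moments of order $2+\rho$. For $1\le k\le d-2$, we show that a bound on second moments suffices, that the maximum over planes can be replaced by a quadratic mean, and that the exponent can be taken to be $2/(k+3)$, independently of $d$.

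We then show that, under a second moment bound, this exponent is optimal for the X-ray transform $k=1$ and for all $k>d/2$, even for the max-sliced distance. For the remaining values of $k$, we locate the reciprocal of the optimal exponent to within $1/(k+2)$.
\end{abstract}

\maketitle

\section{Introduction}

The $k$-plane transform of a measure $\mu$ on $\R^d$ is the family of its projections
$$
P_\alpha\mu=(\pi_{\alpha^\perp})_\#\mu,\qquad \alpha\in G_{k,d},
$$
where $G_{k,d}$ is the Grassmannian of $k$-dimensional subspaces and $\pi_{\alpha^\perp}$ is the orthogonal projection onto $\alpha^\perp$. If $\mu$ has density $f$, then $P_\alpha\mu$ has density $P_\alpha f(y)=\int_\alpha f(y+z)\,dz$. Thus $k=1$ is the X-ray transform, and $k=d-1$ is the Radon transform, whose data are projections onto lines.

For $\mu,\nu$ in the space $\mathcal P_2(\R^d)$ of probability measures with finite second moment, we set $\Delta(\alpha)=W_2(P_\alpha\mu,P_\alpha\nu)$ and consider the sliced and max-sliced distances
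$$
SW_2(\mu,\nu)=\Big(\int_{G_{k,d}}\Delta(\alpha)^2\,d\alpha\Big)^{1/2},
\qquad
MSW_2(\mu,\nu)=\sup_{\alpha\in G_{k,d}}\Delta(\alpha).
$$
Grassmannians and spheres always carry their invariant probability measures. Clearly $SW_2\le MSW_2\le W_2$. A stability estimate is an inequality in the other direction, and our starting point is the following one.

\begin{thm}[Terzioglu and Murray \cite{TM}, Theorem 5.2]\label{t:TM}
Let $\rho,M>0$. There are $C>0$ and $0<q\le1/2$, depending on $k,d,\rho,M$, such that
$$
W_2(\mu,\nu)\le C\,MSW_2(\mu,\nu)^q
$$
for all centered probability measures whose moments of order $2+\rho$ are at most $M$.
\end{thm}

Their proof passes through a Fourier distance that takes the same value for every $k$, so it does not benefit from projections of higher dimension.

Most other work concerns projections onto lines, and goes back to Hahn and Quinto \cite{HQ} and Bonnotte \cite{Bonnotte}. For $W_1$ on a ball, the optimal sliced exponent is $1/d$, by Carlier, Figalli, M\'erigot and Wang \cite{CFMW}. The optimal max-sliced exponent is $2/(d+2)$, by Bobkov and G\"otze \cite{BG} and Niles-Weed and Shkrob \cite{NWS}. Zighem \cite{Zighem} found the optimal exponents on a ball for every $W_p$; for $W_2$ both equal $2/(d+2)$. Under a moment bound of order $2+\rho$, Letrouit and M\'erigot \cite[Theorem 1.8]{LM} obtained an explicit exponent for $W_2$, which is smaller than $1/(2d)$ and tends to zero with $\rho$. They also proved that, for lines, $W_2$ and $SW_2$ are not even uniformly equivalent under a second moment bound \cite[Proposition 1.10]{LM}.

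The upper bounds for lines remain valid for every $k$. Estimates that improve with the dimension of the projections are known for $W_1$ \cite{CFMW} and for certain pairs in which one measure is discrete \cite{NWS}.

In this paper we treat $W_2$ for all projections of dimension at least two. Throughout, $1\le k\le d-2$ and
$$
M_2=M_2(\mu,\nu)=\int_{\R^d}|x|^2\,d(\mu+\nu).
$$
We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $d$ and $k$ unless stated otherwise. We prove the following.

\begin{enumerate}
\item In Theorem \ref{t:main} we show that, for all $\mu,\nu\in\mathcal P_2(\R^d)$,
\begin{equation}\label{e:main}
W_2(\mu,\nu)\lesssim M_2^{\frac{k+1}{2(k+3)}}\,SW_2(\mu,\nu)^{\frac{2}{k+3}}.
\end{equation}
So Theorem \ref{t:TM} holds with $\rho=0$, with the smaller distance $SW_2$, and with $q=2/(k+3)$. This exponent exceeds the value $2/(d+2)$ that \cite{Zighem} gives for compactly supported measures. By the counterexample in \cite{LM}, inequality \eqref{e:main} is false for $k=d-1$. Corollary \ref{c:radon} covers positive measures of arbitrary mass and barycenter.

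\item In Theorem \ref{t:sharp} we show that, under a second moment bound, the exponent $2/(k+3)$ is optimal if $k=1$ or $k>d/2$, even with $MSW_2$ in place of $SW_2$. For $2\le k\le d/2$ we do not determine the optimal exponent $q_*$, but we prove that
$$
\frac{k+3}{2}-\frac1{k+2}<\frac1{q_*}\le\frac{k+3}{2}.
$$

\item In Proposition \ref{p:compact} we show that no exponent above $\min\{1/2,2/(k+2)\}$ is possible even on a ball. In particular, for the X-ray transform in dimension $d\ge3$, the optimal exponent in Theorem \ref{t:TM} is $1/2$ for every $\rho\ge0$.
\end{enumerate}

As in \cite{CFMW,Zighem}, we write test functions as averages of ridge functions. We construct these by the classical device of Radon inversion within parallel $(k+1)$-planes (see \cite{Helgason}). Two features lead to \eqref{e:main}. First, the quadratic cost on the projections lets us estimate the gradients of the ridge functions in mean square over directions \emph{at each fixed point}, with no need to control their Lipschitz constants. Second, when $k\le d-2$ the $(k+1)$-planes can be chosen to avoid the origin, which makes it possible to sum over all spatial scales using only second moments.

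Section \ref{s:ridge} contains the ridge representation, Section \ref{s:upper} the stability estimate, and Section \ref{s:sharp} the examples.

\section{Test functions and ridge representations}\label{s:ridge}

We first reduce the estimation of $W_2$ to a linear problem. Let $\mathcal U$ be the set of $u\in C^\infty(\R^d)$ such that $u(0)=0$, $\nabla u(0)=0$ and $\nabla u$ is $1$-Lipschitz. The next inequality, which bounds $W_2^2$ by the Zolotarev distance, is due to Bo{\l}botowski and Bouchitt\'e \cite{BB}. We include a short proof. Related Hessian duality has been applied to projections onto lines in concurrent work reported in \cite{Zighem}.

\begin{prop}[\cite{BB}]\label{p:zol}
If $\mu,\nu\in\mathcal P_2(\R^d)$ are centered, then
$$
W_2(\mu,\nu)^2\le4\sup_{u\in\mathcal U}|\langle\mu-\nu,u\rangle|.
$$
\end{prop}

\begin{proof}
An optimal coupling is concentrated on $\{(x,y):y\in\partial\Phi(x)\}$ for a proper lower semicontinuous convex function $\Phi$ \cite[Theorem 2.12]{Villani}. Every $z\in\R^d$ is uniquely of the form $x+y$ with $y\in\partial\Phi(x)$, and the envelope $E(z)=\min_x\{\Phi(x)+|z-x|^2/2\}$ is $C^1$ with $\nabla E(z)=y$ \cite{Moreau}. Hence $u(z)=(E(2z)-|z|^2)/2$ satisfies
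$$
\nabla u\Big(\frac{x+y}2\Big)=\frac{y-x}2\qquad\text{whenever }y\in\partial\Phi(x).
$$
By monotonicity of $\partial\Phi$, the gradient $\nabla u$ is $1$-Lipschitz. Taylor expansion at the midpoint gives $u(y)-u(x)\ge|y-x|^2/4$ for such pairs, so $\langle\nu-\mu,u\rangle\ge W_2^2/4$. Finally, mollifications of $u$ by even kernels converge uniformly to $u$, and $\mu-\nu$ annihilates affine functions.
\end{proof}

We measure the oscillation of ridge functions by pointwise gradients in the sense of Haj{\l}asz \cite{Hajlasz}.

\begin{defn}
Let $\alpha\in G_{k,d}$. An $\alpha$-pair $(\varphi,G)$ consists of two bounded Borel functions on $\R^d$, both invariant under translations by $\alpha$, such that $G\ge0$ and
\begin{equation}\label{e:pair}
|\varphi(x)-\varphi(y)|\le|x-y|\,\big(G(x)+G(y)\big),\qquad x,y\in\R^d.
\end{equation}
\end{defn}

Integrating \eqref{e:pair} against an optimal coupling of $P_\alpha\mu$ and $P_\alpha\nu$, we get
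\begin{equation}\label{e:dual}
|\langle\mu-\nu,\varphi\rangle|\le\sqrt2\,\Delta(\alpha)\,\|G\|_{L^2(\mu+\nu)}.
\end{equation}
For a family of functions $(w_j)$ indexed by a finite set of integers, we write
$$
\mathcal S(w_j)(x)=\sum_j4^jw_j(2^{-j}x).
$$

\begin{prop}[Summation over scales]\label{p:sum}
Let $(\Omega,d\omega)$ be a probability space and let $\omega\mapsto\alpha_\omega\in G_{k,d}$ be measurable. Suppose that $w_j=\int_\Omega\varphi_{j,\omega}\,d\omega$, where $(\varphi_{j,\omega},G_{j,\omega})$ are $\alpha_\omega$-pairs, bounded and measurable as functions of $(\omega,x)$. Suppose also that
$$
G_{j,\omega}=0\ \text{ on }B(0,1/5),\qquad \sup_{x\in\R^d}\int_\Omega G_{j,\omega}(x)^2\,d\omega\le H^2 .
$$
Then
$$
|\langle\mu-\nu,\mathcal S(w_j)\rangle|\lesssim H\sqrt{M_2}\,\Big(\int_\Omega\Delta(\alpha_\omega)^2\,d\omega\Big)^{1/2}.
$$
\end{prop}

\begin{proof}
The functions $\varphi_\omega=\mathcal S(\varphi_{j,\omega})$ and $G_\omega=\sum_j2^jG_{j,\omega}(2^{-j}\cdot)$ form an $\alpha_\omega$-pair. By Minkowski's inequality,
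$$
\Big(\int_\Omega G_\omega(x)^2\,d\omega\Big)^{1/2}\le H\sum_{2^j\le5|x|}2^j\le10H|x|.
$$
Now apply \eqref{e:dual}, integrate in $\omega$, and use the Cauchy--Schwarz inequality and Fubini's theorem.
\end{proof}

For $0<h\le1$, put $[v]_h=\max_{|\gamma|\le2d+1}h^{|\gamma|}\|\partial^\gamma v\|_\infty$.

\begin{prop}[Inversion in parallel $(k+1)$-planes]\label{p:pencil}
Let $V\in G_{k+1,d}$ have unit sphere $\mathbb S_V$, and let $v\in C_c^\infty(B(0,3))$ and $0<h\le1$. There are $(V\cap\theta^\perp)$-pairs $(\varphi_\theta,G_\theta)$, $\theta\in\mathbb S_V$, which vanish outside $\supp v+V$ and satisfy
$$
v=\int_{\mathbb S_V}\varphi_\theta\,d\theta,\qquad
\sup_{x\in\R^d}\int_{\mathbb S_V}G_\theta(x)^2\,d\theta\lesssim h^{-k-3}[v]_h^2 .
$$
\end{prop}

\begin{proof}
Assume $[v]_h=1$ and let $n=k+1$. Define
$$
F_x(\xi)=\int_Vv(x+z)e^{-i\xi\cdot z}\,dz\quad(\xi\in V),\qquad
\varphi_\theta(x)=\frac{|\mathbb S^k|}{2(2\pi)^n}\int_\R F_x(t\theta)\,|t|^k\,dt .
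$$
Fourier inversion on $V$ in polar coordinates gives $v=\int\varphi_\theta\,d\theta$. The function $\varphi_\theta$ is smooth and vanishes outside $Z=\supp v+V$. It is invariant under $V\cap\theta^\perp$, because $F_{x+a}(\xi)=e^{i\xi\cdot a}F_x(\xi)$ for $a\in V$.

Since $\int_\R(1+h^2t^2)^{-n}|t|^k\,dt\lesssim h^{-n}$, the Cauchy--Schwarz inequality in $t$ and Plancherel's theorem on $V$ give, for every $x$,
\begin{align*}
\int_{\mathbb S_V}|\varphi_\theta(x)|^2\,d\theta
&\lesssim h^{-n}\int_V(1+h^2|\xi|^2)^n|F_x(\xi)|^2\,d\xi\\
&\lesssim h^{-n}\sum_{|\gamma|\le n}h^{2|\gamma|}\int_V|\partial^\gamma v(x+z)|^2\,dz\lesssim h^{-n}.
\end{align*}
The map $v\mapsto\varphi_\theta$ commutes with derivatives, so in the same way $\int|\partial^\gamma\varphi_\theta(x)|^2d\theta\lesssim h^{-n-2|\gamma|}$ for $|\gamma|\le d+1$. Set
$$
G_\theta(x)=\Big(h^{-1}|\varphi_\theta(x)|+\sup_{|z|\le h}|\nabla\varphi_\theta(x+z)|\Big)\mathbf 1_Z(x).
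$$
The first term yields \eqref{e:pair} when $|x-y|>h$. The second yields it when $|x-y|\le h$ and one of the points is in $Z$. If neither point is in $Z$, there is nothing to prove. The Sobolev inequality
$$
\sup_{B(x,h)}|g|^2\lesssim\sum_{|\gamma|\le d}h^{2|\gamma|-d}\int_{B(x,h)}|\partial^\gamma g|^2,
$$
applied to $g=\nabla\varphi_\theta$ and integrated in $\theta$, shows that $\int G_\theta(x)^2d\theta\lesssim h^{-n-2}$.
\end{proof}

\section{H\"older-type comparison under a second moment bound}\label{s:upper}

We now cut a test function into pieces whose size is a small fraction of their distance to the origin. Fix finitely many balls $B_i=B(a_i,1/100)$ with $1/2\le|a_i|\le2$, and functions $\chi_i\in C_c^\infty(B_i)$, such that
$$
\sum_i\sum_{j\in\mathbb Z}\chi_i(2^{-j}x)=1,\qquad x\ne0 .
$$
We write $nB_i=B(a_i,n/100)$. For a function $u$ with $|u(x)|\lesssim|x|^2$, set
\begin{equation}\label{e:pieces}
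u_{ij}(x)=4^{-j}\chi_i(x)\,u(2^jx).
\end{equation}
Then $u=\sum_{i,j}4^ju_{ij}(2^{-j}\cdot)$, and the partial sums are $O(|x|^2)$. By dominated convergence, to estimate $\langle\mu-\nu,u\rangle$ it suffices to estimate $\langle\mu-\nu,\mathcal S(u_{ij})\rangle$ for each fixed $i$, uniformly over finite sets of indices $j$. If $u\in\mathcal U$, then $\|u_{ij}\|_{C^2}\lesssim1$.

\begin{prop}\label{p:scale}
Fix $i$ and $0<h\le1$, and let $(v_j)$ be a finite family in $C_c^\infty(2B_i)$. Then
$$
|\langle\mu-\nu,\mathcal S(v_j)\rangle|\lesssim h^{-(k+3)/2}\max_j[v_j]_h\,\sqrt{M_2}\;SW_2(\mu,\nu).
$$
\end{prop}

\begin{proof}
The set $\mathcal V_i=\{V\in G_{k+1,d}:\operatorname{dist}(a_i,V)>1/4\}$ is open. It is nonempty because $k+1\le d-1$ allows $V\subset a_i^\perp$. For $V\in\mathcal V_i$, the set $2B_i+V$ does not meet $B(0,1/5)$. Propositions \ref{p:sum} and \ref{p:pencil} therefore give
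$$
|\langle\mu-\nu,\mathcal S(v_j)\rangle|^2\lesssim h^{-k-3}\max_j[v_j]_h^2\,M_2\int_{\mathbb S_V}\Delta(V\cap\theta^\perp)^2\,d\theta .
$$
By rotation invariance, the last integral has mean $SW_2^2$ over all $V\in G_{k+1,d}$. Averaging over $\mathcal V_i$ proves the claim.
\end{proof}

For $k\ge2$ we will sum this estimate over dyadic values of $h$. For $k=1$ that sum loses a logarithm, which the next proposition avoids.

\begin{prop}[The X-ray transform]\label{p:xray}
Let $k=1$ and $d\ge3$. For all $\mu,\nu\in\mathcal P_2(\R^d)$ and $u\in\mathcal U$,
$$
|\langle\mu-\nu,u\rangle|\lesssim\sqrt{M_2}\;SW_2(\mu,\nu).
$$
\end{prop}

\begin{proof}
Fix $i$ and put $e=a_i/|a_i|$. Let $b$ be a smooth even probability density on $\mathbb S^{d-1}$ which is supported in $\{|\omega\cdot e|\le1/2\}$ and positive on $\mathbb S^{d-1}\cap e^\perp$. Since $\sqrt3/4-4/100>1/5$,
\begin{equation}\label{e:avoid}
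\text{no line with direction in $\supp b$ meets both $4B_i$ and $B(0,1/5)$.}
\end{equation}
Write $X_\omega g(x)=\int_\R g(x+t\omega)\,dt$. Then $\int X_\omega g\;b(\omega)\,d\omega=K*g$, where
$$
K(z)=c_d\,b(z/|z|)\,|z|^{1-d},\qquad \widehat K(\xi)=\frac{c_d'}{|\xi|}\int_{\mathbb S^{d-1}\cap\xi^\perp}b .
$$
Away from the origin $\widehat K$ is smooth, and it is positive because $\xi^\perp\cap e^\perp\ne\{0\}$.

Define $g_j$ by $\widehat g_j=\widehat u_{ij}/\widehat K$, and let $p=2d$. The multiplier $1/\widehat K$ is homogeneous of degree one. Hence the Mikhlin theorem \cite[Chapter IV]{Stein} and the Sobolev embedding give
$$
\|g_j\|_\infty+\|g_j\|_{W^{1,p}}\lesssim\|u_{ij}\|_{W^{2,p}}\lesssim1 .
$$
The kernel of this multiplier is smooth away from the origin and homogeneous of degree $-d-1$. Therefore
\begin{equation}\label{e:tail}
|\partial^\gamma g_j(x)|\le C_\gamma(1+|x|)^{-d-1},\qquad x\notin2B_i .
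\end{equation}
Each $g_j$ is smooth and integrable, and $u_{ij}=K*g_j$. Choose $\beta\in C_c^\infty(3B_i)$ equal to $1$ on $2B_i$, and split
$$
u_{ij}=K*(\beta g_j)+r_j,\qquad r_j=K*\big((1-\beta)g_j\big).
$$

We begin with the first term. With $\mathcal M$ the Hardy--Littlewood maximal operator, every smooth $g$ satisfies \eqref{e:pair} with $G=C\mathcal M|\nabla g|$; see \cite{Hajlasz}. Since $\beta g_j$ is supported in $3B_i$, it also satisfies \eqref{e:pair} with
$$
F_j=C\big(\mathcal M|\nabla(\beta g_j)|+\|\beta g_j\|_\infty\big)\mathbf 1_{4B_i}
$$
in place of $G$. The maximal theorem gives $\|F_j\|_p\lesssim1$. Integrating along lines, we see that $(X_\omega(\beta g_j),X_\omega F_j)$ is an $\R\omega$-pair.

A line meets $4B_i$ in an interval of length less than $1$, and $(d-1)/(p-1)<1$. So H\"older's inequality gives
$$
X_\omega F_j(x)^p\lesssim\int_\R F_j(x+t\omega)^p\,|t|^{d-1}\,dt .
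$$
In polar coordinates around $x$, this yields $\int X_\omega F_j(x)^2\,d\omega\lesssim\|F_j\|_p^2\lesssim1$ for every $x$. By \eqref{e:avoid}, Proposition \ref{p:sum} applies on $(\supp b,\,b\,d\omega)$, and
$$
|\langle\mu-\nu,\mathcal S(K*(\beta g_j))\rangle|\lesssim\sqrt{M_2}\;SW_2 .
$$

We turn to the remainders. By \eqref{e:tail}, each derivative of $r_j$ is bounded uniformly in $j$. Outside $B_i$ we have $r_j=-K*(\beta g_j)$. Hence $r_j$ vanishes on $B(0,1/5)$ by \eqref{e:avoid}, and $|\partial^\gamma r_j(x)|\le C_\gamma|x|^{1-d-|\gamma|}$ for $|x|\ge4$. In particular $|\partial^\gamma r_j(x)|\le C_\gamma|x|^{-|\gamma|}$ for all $x\neq0$, and $R=\mathcal S(r_j)$ satisfies
$$
|\partial^\gamma R(x)|\le C_\gamma|x|^{-|\gamma|}\sum_{2^j\le5|x|}4^j\le C_\gamma'|x|^{2-|\gamma|}.
$$
Thus the pieces of $R$ defined by \eqref{e:pieces} all satisfy $[R_{i'j'}]_1\lesssim1$. Proposition \ref{p:scale} with $h=1$ gives $|\langle\mu-\nu,R\rangle|\lesssim\sqrt{M_2}\,SW_2$, which completes the proof.
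\end{proof}

Before stating the main theorem, we record that centering plays no role. Let $\mu_0,\nu_0$ be the centered translates of $\mu,\nu\in\mathcal P_2(\R^d)$, and let $a$ be the difference of their barycenters. Then $M_2(\mu_0,\nu_0)\le M_2(\mu,\nu)$ and
\begin{equation}\label{e:center}
W_2(\mu,\nu)^2=W_2(\mu_0,\nu_0)^2+|a|^2,\qquad
\Delta(\alpha)^2=W_2(P_\alpha\mu_0,P_\alpha\nu_0)^2+|\pi_{\alpha^\perp}a|^2 .
\end{equation}
In particular $|a|\lesssim SW_2\le\sqrt{2M_2}$. So if an inequality $W_2\le CM_2^{(1-q)/2}SW_2^q$ with $0<q\le1$ holds for centered measures, then it holds for all measures, with a larger constant. The same is true for $MSW_2$.

\begin{thm}\label{t:main}
Let $1\le k\le d-2$. There is a constant $C=C(d,k)$ such that, for all $\mu,\nu\in\mathcal P_2(\R^d)$,
$$
W_2(\mu,\nu)\le C\,M_2^{\frac{k+1}{2(k+3)}}\,SW_2(\mu,\nu)^{\frac2{k+3}}
\le C\,M_2^{\frac{k+1}{2(k+3)}}\,MSW_2(\mu,\nu)^{\frac2{k+3}}.
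$$
\end{thm}

\begin{proof}
We may assume that $\mu$ and $\nu$ are centered. For $k=1$, combine Propositions \ref{p:zol} and \ref{p:xray}.

Let $k\ge2$ and $u\in\mathcal U$. Fix a smooth even probability density $\zeta$ supported in $B(0,1/100)$, and put $\zeta_L=L^d\zeta(L\,\cdot)$. For a power of two $N\ge1$, write
$$
u_{ij}*\zeta_N=\sum_{L=1,2,4,\dots,N}v_{ij,L},\qquad
v_{ij,1}=u_{ij}*\zeta_1,\quad v_{ij,L}=u_{ij}*(\zeta_L-\zeta_{L/2})\ \ (L\ge2).
$$
All these functions are supported in $2B_i$. The kernel $\zeta_L-\zeta_{L/2}$ and its derivatives annihilate affine functions, and $\|u_{ij}\|_{C^2}\lesssim1$. Taylor's formula therefore gives
$$
[v_{ij,L}]_{1/L}\lesssim L^{-2},\qquad\|u_{ij}-u_{ij}*\zeta_N\|_\infty\lesssim N^{-2}.
$$
The second bound implies $|\mathcal S(u_{ij}-u_{ij}*\zeta_N)(x)|\lesssim N^{-2}|x|^2$. The first, together with Proposition \ref{p:scale}, implies
$$
|\langle\mu-\nu,\mathcal S(v_{ij,L})\rangle|\lesssim L^{(k-1)/2}\sqrt{M_2}\;SW_2 .
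$$
Summing over $L$ and $i$ and applying Proposition \ref{p:zol}, we obtain
$$
W_2^2\lesssim N^{-2}M_2+N^{(k-1)/2}\sqrt{M_2}\;SW_2 .
$$
If $SW_2=0$, let $N\to\infty$. Otherwise choose $N$ within a factor of two of $(\sqrt{2M_2}/SW_2)^{2/(k+3)}\ge1$.
\end{proof}

The theorem extends to the generalized distances of \cite{TM}. For a finite positive measure $\mu$ with mass $M_\mu>0$ and barycenter $\mathbf m_\mu$, let $\bar\mu_0$ be the centered translate of $\mu/M_\mu$. Set
$$
\tW_2(\mu,\nu)=W_2(\bar\mu_0,\bar\nu_0)+|\mathbf m_\mu-\mathbf m_\nu|+|M_\mu-M_\nu|,\qquad
MS\tW_2(\mu,\nu)=\sup_\alpha\tW_2(P_\alpha\mu,P_\alpha\nu).
$$

\begin{corollary}\label{c:radon}
Let $1\le k\le d-2$. If $\bar\mu_0$ and $\bar\nu_0$ have second moments at most $M$, then, with $c=c(d,k,M)>0$,
$$
c\,\min\big\{\tW_2(\mu,\nu)^{(k+3)/2},\tW_2(\mu,\nu)\big\}\le MS\tW_2(\mu,\nu)\le\tW_2(\mu,\nu).
$$
\end{corollary}

\begin{proof}
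Projections preserve mass, commute with centering, and are $1$-Lipschitz. This gives the upper bound. It also shows that $Y=MS\tW_2(\mu,\nu)$ dominates both $MSW_2(\bar\mu_0,\bar\nu_0)$ and $|\mathbf m_\mu-\mathbf m_\nu|+|M_\mu-M_\nu|$. Theorem \ref{t:main} now gives $\tW_2\le C(d,k,M)\,Y^{2/(k+3)}+Y$, and the lower bound follows.
\end{proof}

\section{Sharpness of the exponent}\label{s:sharp}

All our examples have the same form. Let $A=\{1/2\le|x|\le2\}$. Given a smooth vector field $J$ supported in $A$ and a background density $\sigma\ge0$ with finite second moment, we put $f=\dv J$ and
\begin{equation}\label{e:template}
\mu=c_0(\sigma+f^+)\,dx+c_1\delta_0,\qquad\nu=c_0(\sigma+f^-)\,dx+c_1\delta_0 .
\end{equation}
In each family of examples $\|\sigma\|_1+\|f\|_1\lesssim1$. So we can fix a small $c_0>0$ and then choose $c_1\ge0$ to obtain probability measures.

Let $P_\alpha$ act on $J$ componentwise. Then $P_\alpha f$ is the divergence of $\pi_{\alpha^\perp}P_\alpha J$, and every measure on the segment joining $P_\alpha\mu$ to $P_\alpha\nu$ dominates $c_0P_\alpha\sigma\,dy$. The Benamou--Brenier inequality bounds $W_2^2$ by the kinetic energy of any solution of the continuity equation joining two measures in unit time \cite[Theorem 8.3.1]{AGS}. Applied to this segment, it gives
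\begin{equation}\label{e:flux}
\Delta(\alpha)^2\lesssim\int_{\alpha^\perp}\frac{|P_\alpha J|^2}{P_\alpha\sigma}\,dy .
\end{equation}

We start with two compactly supported examples. The first adapts the small-mass construction of \cite{Zighem}.

\begin{prop}\label{p:compact}
If $W_2\le C\,MSW_2^q$ for all probability measures supported in a fixed ball, then $q\le\min\{1/2,\,2/(k+2)\}$.
\end{prop}

\begin{proof}
By scaling, the radius of the ball is irrelevant. Let $\sigma$ be the indicator of $\{3\le|x|\le4\}$, so that $P_\alpha\sigma\gtrsim1$ on $\{|y|\le2\}$.

First take $J=\varepsilon J_0$, where $J_0$ is fixed and $f_0=\dv J_0\ne0$. By \eqref{e:flux}, $MSW_2\lesssim\varepsilon$. On the other hand, $f_0$ satisfies \eqref{e:pair} with $G=C\mathbf 1_A$, and $(\mu+\nu)(A)\lesssim\varepsilon$. Integration against an optimal coupling of $\mu$ and $\nu$ gives
$$
\varepsilon\lesssim\langle\mu-\nu,f_0\rangle\lesssim\sqrt\varepsilon\;W_2 .
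$$
Letting $\varepsilon\to0$, we find $q\le1/2$.

Next take $J=N^{-1}b(x)\sin(N|x|^2)\,x$, where $b\ne0$ is smooth and supported in $A$. On a plane $y+\alpha$ the phase is $N|y|^2+N|z|^2$ with $z\in\alpha$. Stationary phase gives $|P_\alpha J|\lesssim N^{-1-k/2}$ uniformly in $\alpha$ and $y$, so $MSW_2\lesssim N^{-1-k/2}$. We have $f=2|x|^2b\cos(N|x|^2)+O(1/N)$. Testing against the uniformly Lipschitz functions $N^{-1}b\cos(N|x|^2)$ gives $W_2\gtrsim1/N$ for large $N$. Hence $q\le2/(k+2)$.
\end{proof}

Under a second moment bound, we may place rotated copies of an example at different scales. This turns an average over planes into a supremum.

\begin{prop}[From sliced to max-sliced distances]\label{p:transfer}
Let $\mu\ne\nu$ belong to $\mathcal P_2(\R^d)$, with $\mu-\nu$ supported in $A$, and let $u$ be a $1$-Lipschitz function supported in $A$. There are $\mu',\nu'\in\mathcal P_2(\R^d)$ with the same value of $M_2$ such that
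$$
MSW_2(\mu',\nu')\le2\,SW_2(\mu,\nu),\qquad|\langle\mu-\nu,u\rangle|\lesssim\sqrt{M_2}\;W_2(\mu',\nu').
$$
\end{prop}

\begin{proof}
The function $\Delta$ is continuous, since $W_2(P_\alpha\mu,P_{\alpha'}\mu)\le\|\pi_\alpha-\pi_{\alpha'}\|\sqrt{M_2}$, and likewise for $\nu$. Hence the functions $O\mapsto\Delta(O^{-1}\alpha)^2$, $\alpha\in G_{k,d}$, are equicontinuous on $O(d)$. Each has Haar mean $SW_2(\mu,\nu)^2>0$. Taking enough terms of an equidistributed sequence, we find $O_1,\dots,O_n\in O(d)$ such that
$$
\frac1n\sum_{j=1}^n\Delta(O_j^{-1}\alpha)^2\le4\,SW_2(\mu,\nu)^2\qquad\text{for all }\alpha .
$$
Define
$$
\mu'=\frac1n\sum_{j=1}^n\Big(64^{-j}(8^jO_j)_\#\mu+(1-64^{-j})\delta_0\Big),
$$
and define $\nu'$ in the same way. The second moments are unchanged. Coupling the projections term by term gives the first inequality.

The annuli $8^jA$ are disjoint. So $U(x)=\sum_{j=1}^n64^ju(8^{-j}O_j^{-1}x)$ satisfies $|\nabla U(x)|\le2|x|$ almost everywhere, and $\langle\mu'-\nu',U\rangle=\langle\mu-\nu,u\rangle$. Integrating $|U(x)-U(y)|\le2|x-y|(|x|+|y|)$ against an optimal coupling gives the second inequality.
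\end{proof}

For the main example, let $2\le k\le d-2$, and let $\Pi$ be the orthogonal projection of $\R^d$ onto the plane $\R^2$ of the first two coordinates. For $\alpha\in G_{k,d}$, denote by $\kappa\ge\tau$ the singular values of $\Pi|_\alpha:\alpha\to\R^2$. There are orthonormal vectors $v,v'\in\alpha$ and $e,e'\in\R^2$ with
\begin{equation}\label{e:svd}
\Pi z=\kappa\,(z\cdot v)\,e+\tau\,(z\cdot v')\,e',\qquad z\in\alpha .
\end{equation}

\begin{prop}\label{p:angles}
If $0<\eta\le1/18$ and $\eta\le T\le1$, then the set of $\alpha$ with $\tau<8\eta$ and $\kappa\le T$ has measure $\lesssim\eta^{k-1}T^{k+1}$.
\end{prop}

\begin{proof}
For such $\alpha$ we have $|\pi_\alpha e'|<8\eta$ and $\|\pi_\alpha|_{\R^2}\|\le T$. Fix an $(\eta/T)$-net of $O(T/\eta)$ points in the unit circle of $\R^2$. Some point $n$ of the net, and its rotation $n'$ by a right angle, satisfy
$$
|\pi_\alpha n|\le9\eta,\qquad|\pi_\alpha n'|\le T .
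$$
It suffices to show that, for fixed $(n,n')$, this event has probability $\lesssim\eta^kT^k$. By invariance we may instead fix $\alpha$ and take a random orthonormal pair $(n,n')$ in $\R^d$. The first condition has probability $\lesssim\eta^k$. When it holds, the map $\pi_\alpha:n^\perp\to\alpha$ has all $k$ singular values at least $\sqrt3/2$. Since $n'$ is uniform on the unit sphere of $n^\perp$, the second condition has conditional probability $\lesssim T^k$.
\end{proof}

Set
\begin{equation}\label{e:theta}
m=d-k,\qquad\lambda=\min\Big\{1,\frac k{m+1}\Big\},\qquad\vartheta=\frac{2(1-\lambda)}{k+2-\lambda}.
\end{equation}
Then $0\le\vartheta<2/(k+2)$, and $\vartheta=0$ exactly when $k>d/2$.

We use the phase $x_1/x_2$. In \cite[Section 4.1]{Zighem} this phase is combined, for projections onto lines, with a background concentrated near the origin. Here the planes that detect the oscillation pass close to the axis $\ker\Pi$, possibly far from the origin. We therefore spread the background along the axis, with the heaviest tail that the second moment allows.

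\begin{prop}\label{p:example}
Let $2\le k\le d-2$ and $0<\varepsilon<1/2$. For every large $N$ there are measures of the form \eqref{e:template} and a $1$-Lipschitz function $u$ supported in $A$ such that
$$
M_2\lesssim1,\qquad\langle\mu-\nu,u\rangle\gtrsim N^{-1},\qquad
SW_2(\mu,\nu)^2\lesssim N^{-2-(1-\varepsilon)(k+1-\vartheta)}\log^2N ,
$$
with constants depending on $d,k,\varepsilon$.
\end{prop}

\begin{proof}
Put $\eta=N^{\varepsilon-1}$ and $\ell=\eta^{\vartheta/2}$, so that $8\eta\le\ell\le1$ for large $N$. Note that $\ell=1$ when $k>d/2$.

\emph{Step 1: the measures.}
Write $x=(\Pi x,x'')$, and let $e_1,\dots,e_d$ be the standard basis. The set
$$
Q=\{x:\ |\Pi x/\ell-e_2|\le1/4,\ \ |x''-e_3|\le1/4\}
$$
is contained in $A$. Fix a smooth function $b_0\ne0$, independent of $N$, such that $b(x)=b_0(\Pi x/\ell,x'')$ is supported in $Q$. With $\psi=N\ell\,x_1/x_2$, define
$$
J=\frac{b\sin\psi}{N\ell^2}\,e_1,\qquad u=\frac{c\,b\cos\psi}N .
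$$
For a small constant $c>0$, the function $u$ is $1$-Lipschitz. Moreover $|Q|\lesssim\ell^2$ and
$$
f=\dv J=\ell^{-2}\Big(\frac\ell{x_2}\,b\cos\psi+O\big((N\ell)^{-1}\big)\mathbf 1_Q\Big).
$$
Hence $\|f\|_1\lesssim1$. Since $N\ell\to\infty$, rescaling $\Pi x$ by $\ell$ and applying the Riemann--Lebesgue lemma gives $\int uf\gtrsim1/N$.

For the background, let $\sigma_0$ be the uniform probability density on $\{|\Pi x|\le4\ell,\ |x|\le4\}$. For each power of two $D\in[1,2/\eta]$, let $\sigma_D$ be the uniform probability density on $\{|\Pi x|\le11\eta D,\ |x|\le6D\}$. Set
$$
\sigma=\mathbf 1_{B(0,3)}+\sigma_0+\frac1{\log N}\sum_DD^{-2}\sigma_D .
$$
The mass and second moment of $\sigma$ are bounded, so $M_2\lesssim1$.

\emph{Step 2: the planes that detect $J$.}
Call a quantity negligible if it is $O_n(N^{-n})$ for every $n$, uniformly in the lines or planes involved. Along a line with unit direction $w$, the determinant $\Lambda=\det(\Pi w,\Pi x)$ is constant, and $\partial_w\psi=N\ell\Lambda/x_2^2$. Applying $\partial_w$ to a smooth function of $(\Pi x/\ell,x'')$ costs a factor $1+|\Pi w|/\ell$. So each integration by parts along the line gains a factor $(\ell+|\Pi w|)/(N|\Lambda|)$. Thus the integral of $J$ over the line is negligible if
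\begin{equation}\label{e:nonstat}
|\Lambda|\ge\eta\,(\ell+|\Pi w|).
\end{equation}
This remains true after multiplying $J$ by a uniformly smooth function of $\Pi x/\ell$. In the notation \eqref{e:svd}, $|\Lambda|=\kappa|e'\cdot x|$ for $w=v$, and $|\Lambda|=\tau|e\cdot x|$ for $w=v'$.

Suppose that $\tau\ge8\eta$. Since $|\Pi x|\ge3\ell/4$ on $Q$, a smooth cutoff in $e\cdot x/\ell$ splits $J$ into a part on which $|e\cdot x|\ge\ell/4$ and a part on which $|e'\cdot x|\ge\ell/4$. As $\kappa,\tau,\ell\ge8\eta$, condition \eqref{e:nonstat} holds with $w=v'$ on the first part and with $w=v$ on the second. So $P_\alpha J$ is negligible. Since $P_\alpha\sigma\gtrsim1$ on its support, $\Delta(\alpha)$ is negligible by \eqref{e:flux}.

From now on suppose that $\tau<8\eta$. Put
$$
t=\max\{\kappa,\eta\},\qquad s=\max\{\kappa,\ell\},
$$
and let $D$ be the least power of two with $D\ge\max\{1,\ell/t\}$. Then $D\le2/\eta$ and $s\le tD\le2s$. Define
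$$
Z_\alpha=\pi_{\alpha^\perp}\big(\{x\in Q:|e'\cdot x|\le2\eta D\}\big).
$$
Outside $Z_\alpha$, the function $P_\alpha J$ is negligible. If $\kappa\ge\eta$, this follows from \eqref{e:nonstat} with $w=v$. If $\kappa<\eta$, then $\eta D\ge\ell$ and $Z_\alpha$ is the whole projection of $Q$.

A translate of $\alpha$ meets $Q$ in a set of $k$-volume $\lesssim\ell/s$, so $|P_\alpha J|\lesssim1/(N\ell s)$. On this set $e'\cdot x$ varies by at most $4\tau$. Hence the part of $Q$ lying over $Z_\alpha$ has volume $\lesssim\eta D\ell$, and $\int_{Z_\alpha}|P_\alpha J|\lesssim\eta D/(N\ell)$. Therefore
\begin{equation}\label{e:energy}
\int_{Z_\alpha}|P_\alpha J|^2\,dy\lesssim\frac{\eta D}{N^2\ell^2s}.
\end{equation}

\emph{Step 3: the projected background.}
Let $x\in Q$ satisfy $|e'\cdot x|\le2\eta D$, and put $y=\pi_{\alpha^\perp}x$. The points $x+av+z$ with $|a|\le\ell/s$, $z\in\alpha\cap v^\perp$ and $|z|\le1$ lie in the support of $\sigma_0$, whose volume is $\lesssim\ell^2$. Hence $P_\alpha\sigma_0(y)\gtrsim1/(\ell s)$.

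Next let $x_*=x-(e\cdot x/\kappa)\,v$ if $\kappa\ge\eta$, and $x_*=x$ otherwise. In both cases $x_*\in x+\alpha$, $|\Pi x_*|\le2\eta D$ and $|x_*|\le4D$. The points $x_*+av+z$ with $|a|\le\eta D/t$, $z\in\alpha\cap v^\perp$ and $|z|\le D$ lie in the support of $\sigma_D$, whose volume is $\lesssim\eta^2D^d$. Hence
$$
P_\alpha\sigma_D(y)\gtrsim\frac{\eta D^k/t}{\eta^2D^d}\gtrsim\frac1{\eta sD^{m-1}} .
$$
Together these bounds give
$$
P_\alpha\sigma\gtrsim\frac{1+(\ell/\eta)D^{-m-1}}{\ell s\log N}\qquad\text{on }Z_\alpha .
$$
By \eqref{e:flux} and \eqref{e:energy}, up to a negligible term,
\begin{equation}\label{e:onealpha}
\Delta(\alpha)^2\lesssim\frac{\log N}{N^2}\,E(\alpha),\qquad E(\alpha)=\frac{\eta D/\ell}{1+(\ell/\eta)D^{-m-1}} .
\end{equation}

\emph{Step 4: integration over $\alpha$.}
If $t\ge\ell$, then $D=1$ and $E(\alpha)\le(\eta/\ell)^2$. By Proposition \ref{p:angles} with $T=1$, these $\alpha$ contribute $\lesssim\eta^{k+1}\ell^{-2}$ to $\int_{\{\tau<8\eta\}} E\,d\alpha$.

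If $t<\ell$, we use $1+X\ge X^\lambda$ for $X\ge0$, and $\lambda(m+1)\le k$, to get
$$
E(\alpha)\le(\eta/\ell)^{1+\lambda}D^{k+1}\lesssim(\eta/\ell)^{1+\lambda}(\ell/t)^{k+1}.
$$
By Proposition \ref{p:angles}, each of the $O(\log N)$ dyadic ranges of $t$ contributes $\lesssim\eta^{k+\lambda}\ell^{k-\lambda}$.

By \eqref{e:theta}, both $\eta^{k+1}\ell^{-2}$ and $\eta^{k+\lambda}\ell^{k-\lambda}$ equal $\eta^{k+1-\vartheta}$. So \eqref{e:onealpha} gives $SW_2^2\lesssim N^{-2}\eta^{k+1-\vartheta}\log^2N$, as claimed.
\end{proof}

We can now state the sharpness result.

\begin{thm}\label{t:sharp}
Let $1\le k\le d-2$. Let $q_*$ be the supremum of the exponents $q\in(0,1]$ for which there is a constant $C$ such that $W_2\le C\,MSW_2^q$ for all centered $\mu,\nu\in\mathcal P_2(\R^d)$ with $M_2\le1$. If $k=1$ or $k>d/2$, then
$$
q_*=\frac2{k+3},
$$
and the supremum is attained. If $2\le k\le d/2$, then, with $\vartheta<2/(k+2)$ given by \eqref{e:theta},
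$$
\frac2{k+3}\le q_*\le\frac2{k+3-\vartheta}.
$$
The same statements hold with $SW_2$ in place of $MSW_2$.
\end{thm}

\begin{proof}
The lower bounds follow from Theorem \ref{t:main}. Since $SW_2\le MSW_2$, it suffices to prove the upper bounds for $MSW_2$. Let $q$ be an admissible exponent. By dilation and \eqref{e:center}, we have $W_2\le C'M_2^{(1-q)/2}MSW_2^q$ on all of $\mathcal P_2(\R^d)$.

For $k=1$, Proposition \ref{p:compact} gives $q\le1/2$. For $k\ge2$, apply Proposition \ref{p:transfer} to the measures of Proposition \ref{p:example}. We obtain pairs with $M_2\lesssim1$,
$$
W_2\gtrsim N^{-1}\qquad\text{and}\qquad MSW_2\lesssim N^{-1-(1-\varepsilon)(k+1-\vartheta)/2}\log N .
$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $q\le2/(k+3-\vartheta)$. Finally, $\vartheta=0$ when $k>d/2$.
\end{proof}

\section{Conclusion}

For projections of dimension at least two, the distances $W_2$, $SW_2$ and $MSW_2$ are H\"older equivalent on bounded subsets of $\mathcal P_2(\R^d)$, with an exponent that depends only on $k$. The exponent $2/(k+3)$ is optimal on these sets when $k=1$ or $k>d/2$.

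Two questions are left open. The first is the exact exponent under a second moment bound when $2\le k\le d/2$. The second is whether moments of order $2+\rho$ allow a larger max-sliced exponent when $2\le k\le d-2$. By Theorem \ref{t:main} and Proposition \ref{p:compact}, the optimal exponent in that setting lies between $2/(k+3)$ and $2/(k+2)$ for every $\rho>0$.

\end{document}
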